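# KANERVA'S PREPROCESSOR HAS THE BEST CAPACITY EXPONENT AMONG NONNEGATIVE HEBBIAN MEMORIES OF POLYNOMIAL PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chou showed that the Kanerva associative memory reaches the sphere packing bound, using exponentially more locations than stored words. We show that, under the same Hebbian writing rule, replacing Kanerva's Hamming balls by other nonnegative activation functions cannot improve Chou's trade-off between words and locations. For the signal-to-noise exponent this holds for all nonnegative functions. For activations with polynomially many bits, it also holds when every address in every sphere of attraction must be read correctly; the exponent is then the smaller of Chou's and a bound due to overlapping spheres. If in addition the locations are independent and isotropic, then above Chou's exponent a retrieved bit is wrong with probability tending to 1/2. The main tool is a sharp isoperimetric inequality for two noise levels: nonnegative functions that are as stable as a Hamming ball under one level of noise remain so under every higher level.

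## HEBBIAN MEMORIES AND THEIR CAPACITY

A memory receives pairs $(X^{(1)},Y^{(1)}),\dots,(X^{(M)},Y^{(M)})$, with addresses in $\{-1,+1\}^n$ and data in $\{-1,+1\}^m$. All bits are independent and fair, and $m$ is at most polynomial in $n$. The *preprocessor* gives each of $k$ locations a read function $f_i\ge0$ and a write function $g_i\ge0$ on the address space. It may be random, but is independent of the stored pairs. Location $i$ holds $W_i=\sum_l g_i(X^{(l)})Y^{(l)}$. At address $x$ the output is the coordinatewise sign of

$$\sum_i f_i(x)W_i=\sum_l K(x,X^{(l)})\,Y^{(l)},\qquad K(x,z)=\sum_{i=1}^k f_i(x)g_i(z),\tag{1}$$

with zero read as $+1$. We call this a *nonnegative Hebbian memory*.

In Kanerva's memory [2], $f_i=g_i$ is the indicator of a Hamming ball with a random center. Jaeckel's designs [3], in which a location examines only some of the coordinates, are other examples. We say that the preprocessor has *polynomial precision* if its values are integers of $n^{O(1)}$ bits. We call it *isotropic* if the pairs $(f_i,g_i)$ are independent and the law of each pair is invariant under permutations and sign changes of the coordinates. Kanerva's design and Jaeckel's selected-coordinate design have both properties.

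Let $\delta$ be the radius of attraction, $d=\lfloor\delta n\rfloor$, and $\Delta$ the Hamming distance. Capacity can be measured in three ways.

* *Signal-to-noise ratio.* Let $\bar K_j$ be the average of $K$ over pairs at distance $j$, and let $\|\cdot\|$ denote root mean square. At a random address at distance $d$ from $X^{(1)}$, the ratio of squared mean signal to noise power in (1) is $\bar K_d^2/((M-1)\|K\|^2)$. The capacity is then $\bar K_d^2/\|K\|^2$.
* *One read.* A single noisy address should return the right word with high probability. Chou's theorem [1] concerns this requirement.
* *All reads.* With probability at least .99, every address within distance $d$ of every $X^{(l)}$ should return $Y^{(l)}$. This is the definition of capacity in [1].

The sphere packing bound of [1] is $1-h(\delta)$, where $h$ is the binary entropy. It does not involve $k$, and so leaves open whether a better preprocessor could use fewer locations. We first bound how selective one location can be. We then review Kanerva's preprocessor and derive a matching upper bound for each of the three notions, under the conditions given in the abstract. Logarithms are to base 2 unless written $\ln$.

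## A UNIVERSAL BOUND ON SELECTIVITY

A good location is often shared by nearby addresses and rarely shared by more distant ones. This section shows that Hamming balls are best at this, in exponent.

For $0\le\rho\le1/2$ and $0\le u\le2\rho$, consider two bits with law

$$P(00)=1-\rho-u/2,\qquad P(01)=P(10)=u/2,\qquad P(11)=\rho-u/2.\tag{2}$$

The entropy of either bit given the other is $h(u)-s_\rho(u)$, where

$$s_\rho(u)=h(\rho)-u-(1-u)\,h\Big(\frac{\rho-u/2}{1-u}\Big).$$

For $0<\rho<1/2$, the function $s_\rho$ is convex and strictly increasing, with $s_\rho(0)=0$. For $u>0$ it is strictly decreasing in $\rho$, since $-\partial_\rho s=\log\frac{1-\rho-u/2}{\rho-u/2}-\log\frac{1-\rho}{\rho}$. For $0<a\le1$ define

$$\Psi_\rho(a)=\max_u\,[\,h(u)-s_\rho(u)+u\log a\,].$$

This is strictly increasing in $\rho$ and at most $h(\rho)$. The maximizer $u_\rho(a)$ is determined by $P(01)^2=a^2P(00)P(11)$, that is,

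$$\rho(1-\rho)=u/2+(a^{-2}-1)u^2/4.\tag{3}$$

It increases continuously with $\rho$ and with $a$. We have $u_\rho(0+)=0$, $u_\rho(1)=2\rho(1-\rho)$, and $u_{1/2}(a)=a/(1+a)$.

We need one fact from calculus. For real $p,q$ put $A=\sinh^2(p/2)$, $B=\sinh^2(q/2)$, and

$$\eta=\frac{\cosh q}{\cosh p},\qquad \theta=\frac{2\sinh(p/2)\sinh(q/2)}{\cosh p},$$

$$S=\frac{q\sinh q}{\cosh p},\qquad D=\frac{4(A+B)\sqrt{(1+A)(1+B)}}{1+2A}.$$

With $w=1/\cosh p$ we have $\theta^2=(1-w)(\eta-w)$, so

$$w=\tfrac12\Big(1+\eta-\sqrt{(1-\eta)^2+4\theta^2}\Big).\tag{4}$$

Thus $(\eta,\theta)$ determines $|p|$ and $|q|$. Both $S$ and $D$ are continuous functions of $(\eta,\theta)$ on the convex region $\theta^2<\eta$, and both are even in $\theta$.

*Lemma 1:* $S$ and $D$ are convex in $(\eta,\theta)$. In particular, they are nondecreasing in $|\theta|$.

*Proof:* Define $\chi(\cosh q)=q\sinh q$. Its derivative $1+q\coth q$ increases for $q>0$, so $\chi$ is convex and $S=w\chi(\eta/w)$ is convex in $(\eta,w)$. Also $S=\eta\,q\tanh q$ is nonincreasing in $w$ for fixed $\eta$. Since (4) is concave, $S$ is convex in $(\eta,\theta)$.

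For $D$, first take $\theta>0$. There $(A,B)$ are smooth coordinates, with $\eta=(1+2B)/(1+2A)$ and $\theta=2\sqrt{AB}/(1+2A)$. Fix a point and let $\ell(\eta,\theta)$ be the affine function tangent to $D$ at it. With $N=\sqrt{(1+A)(1+B)}$,

$$\Phi:=\tfrac14(1+2A)(D-\ell)=(A+B)N-\lambda\sqrt{AB}-c_1(A+\tfrac12)-c_2(B+\tfrac12),$$

where $\lambda=\frac12\partial_\theta D$ at the fixed point. Both $\Phi$ and its gradient vanish there, so it suffices to show that its Hessian in $(A,B)$ is nonnegative there.

The operator $(A+\frac12)\partial_A+(B+\frac12)\partial_B-1$ annihilates the last two terms of $\Phi$. Applying it at the fixed point gives

$$\lambda\,\frac{A+B}{4\sqrt{AB}}=N+(A+B)N\Big[\frac{A+\frac12}{2(1+A)}+\frac{B+\frac12}{2(1+B)}\Big]\ge\frac{(A+B)N}{2}.$$

Hence $\lambda\ge2N\sqrt{AB}$. Write a direction as $dA=(1+A)(\xi+\zeta)$, $dB=(1+B)(\xi-\zeta)$. The second derivative of $(A+B)N$ in this direction is

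$$N\big[2(2+A+B)\xi^2+2(A-B)\xi\zeta-(A+B)\zeta^2\big].$$

With $F=A+B+2AB\ge 2AB$, that of $-\lambda\sqrt{AB}$ is

$$\frac{\lambda\sqrt{AB}}4\Big(\frac{dA}A-\frac{dB}B\Big)^2\ge\frac NF\big(F\zeta-(A-B)\xi\big)^2\ge N\big[F\zeta^2-2(A-B)\xi\zeta\big].$$

Their sum is at least $N[2(2+A+B)\xi^2+2AB\zeta^2]\ge0$. So on $\theta>0$ the function $D$ is convex and, since $\lambda>0$, increasing in $\theta$. Its continuous even extension is therefore convex. ∎

*Lemma 2:* Let $f,g>0$ on $\{-1,+1\}^n$, let $0<a<1$, and let $(X,Z)$ have law proportional to $f(x)g(z)a^{\Delta(x,z)}$. If $E\Delta(X,Z)=nu$, where $u=u_\rho(a)$ and $0<\rho<1/2$, then

$$H(X|Z)+H(Z|X)\le2n\,[\,h(u)-s_\rho(u)\,].$$

*Proof:* We interpolate between $X$ and $Z$ by a Schrödinger bridge and compare with the case $n=1$. Let $\mathcal A$ be the adjacency matrix of the cube and let $\tanh T=a$, so that $e^{T\mathcal A}(x,z)=(\cosh T)^na^{\Delta(x,z)}$. Scale $f$ so that $f^{\top}e^{T\mathcal A}g=1$. For $0\le t\le T$ put

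$$f_t=e^{t\mathcal A}f,\qquad g_t=e^{(T-t)\mathcal A}g,\qquad \mu_t=f_tg_t.$$

Each $\mu_t$ is a probability law, and $\mu_0,\mu_T$ are the laws of $X,Z$.

At time $t$, choose an edge $\{x,y\}$ with probability $(\mu_t(x)+\mu_t(y))/n$, and write $E_t$ for the expectation. Define $p,q$ by

$$g_t(x)/g_t(y)=e^{p+q},\qquad f_t(x)/f_t(y)=e^{p-q}.$$

Exchanging $x$ and $y$ negates both, so $\eta,\theta,S,D$ depend only on the edge. Note that $\mu_t(x)$, $\mu_t(y)$, $g_t(x)f_t(y)$, $f_t(x)g_t(y)$ are in the proportions $e^p:e^{-p}:e^q:e^{-q}$. Therefore

$$E_t\eta=\tfrac1n f_t^{\top}\mathcal Ag_t=\tfrac1nf^{\top}(\partial_Te^{T\mathcal A})g=(1-u)a+u/a=:\bar\eta.$$

This does not depend on $t$, and $\bar\eta<1$ because $u<a/(1+a)$.

The law of $Z$ given $X=x$ is $e^{T\mathcal A}(x,z)g_T(z)/g_0(x)$, and similarly for $X$ given $Z$. So, in natural units,

$$H(X|Z)+H(Z|X)=-2n(\ln\cosh T+u\ln a)-\Big[\sum_x\mu_t\ln\frac{g_t}{f_t}\Big]_{t=0}^{T}.$$

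The derivative of the bracketed sum is $\sum_x(g_t\mathcal Af_t-f_t\mathcal Ag_t)\ln(g_t/f_t)-2n\bar\eta$. Grouped by edges, this equals $2n(E_tS-\bar\eta)$. Hence

$$\frac{H(X|Z)+H(Z|X)}{2n}=\bar\eta T-\ln\cosh T-u\ln a-\int_0^TE_tS\,dt.\tag{5}$$

To bound the integral we follow $\bar\theta(t)=E_t\theta$. Write $x^i$ for $x$ with coordinate $i$ flipped. Grouping by edges shows that

$$n\bar\theta(t)=\sum_{x,i}\Big[g_t(x)\sqrt{f_t(x)f_t(x^i)}-f_t(x)\sqrt{g_t(x)g_t(x^i)}\Big].$$

Differentiate, using $\dot f_t=\mathcal Af_t$, $\dot g_t=-\mathcal Ag_t$ and the symmetry of $\mathcal A$. The result is $n\bar\theta'=\sum_{x,i,j}(g_t\,\Gamma_{ij}f_t+f_t\,\Gamma_{ij}g_t)(x)$, where

$$\Gamma_{ij}f(x)=\tfrac12f(x^j)\sqrt{\frac{f(x^i)}{f(x)}}+\tfrac12f(x^{ij})\sqrt{\frac{f(x)}{f(x^i)}}-\sqrt{f(x^j)f(x^{ij})}.$$

This is nonnegative by the arithmetic-geometric mean inequality. Discard the terms with $j\ne i$. For the others,

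$$\Gamma_{ii}f(x)=f(x)\big(\tfrac12r^{3/2}+\tfrac12r^{-1/2}-r^{1/2}\big),\qquad r=f(x^i)/f(x).$$

Each edge has four such terms. In them, a power $r^\alpha$ contributes a total of $2(\mu_t(x)+\mu_t(y))\cosh((1-\alpha)p)\cosh(\alpha q)/\cosh p$. Since $\cosh3v=(1+4\sinh^2v)\cosh v$, the edge contributes exactly $(\mu_t(x)+\mu_t(y))D$. Lemma 1 and Jensen's inequality now give

$$\bar\theta'\ge D(\bar\eta,\bar\theta),\qquad E_tS\ge S(\bar\eta,\bar\theta).\tag{6}$$

Since $\bar\eta\ne1$, the function $D(\bar\eta,\cdot)$ is positive. Let $\Theta(c)=\int_0^c d\theta/D(\bar\eta,\theta)$. By (6), $\Theta(\bar\theta(t))$ has slope at least 1. Thus for $0\le c<\sqrt{\bar\eta}$, the time during which $|\bar\theta|\le c$ is at most $\min\{T,2\Theta(c)\}$.

Now take $n=1$ and $f=g=(\sqrt{1-\rho-u/2},\sqrt{\rho-u/2})$. This gives the law (2), with the same $a$, $u$ and $\bar\eta$. There is one edge and nothing is discarded, so (6) holds with equality. Its trajectory $\theta_0$ vanishes at $T/2$ by symmetry, so $\Theta(\theta_0(t))=t-T/2$. The time during which $|\theta_0|\le c$ is therefore exactly $\min\{T,2\Theta(c)\}$. As $S$ is nondecreasing in $|\theta|$,

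$$\int_0^TE_tS\,dt\ge\int_0^TS(\bar\eta,\bar\theta)\,dt\ge\int_0^TS(\bar\eta,\theta_0)\,dt.$$

So (5) is at most its value for the law (2), which is the claim. ∎

For nonnegative $f,g$, neither identically zero, define

$$G(a)=\frac{\sum_{x,z}f(x)g(z)a^{\Delta(x,z)}}{\big(\sum_xf(x)^2\sum_zg(z)^2\big)^{1/2}},\qquad \bar u(a)=\frac{aG'(a)}{nG(a)}.$$

Then $G(a)/(1+a)^n$ is the normalized correlation of $f$ and $g$ when each bit is flipped with probability $a/(1+a)$. Also $n\bar u(a)$ is the mean distance under the law in Lemma 2.

*Theorem 1:* Let $0<\rho\le1/2$ and $0<a_0<1$. If $G(a_0)\ge2^{n\Psi_\rho(a_0)}$, then on $[a_0,1]$ we have $\bar u(a)\ge u_\rho(a)$, and $G(a)2^{-n\Psi_\rho(a)}$ is nondecreasing.

*Proof:* Fix $a<1$, suppose first that $f,g>0$, and scale so that $\sum f^2=\sum g^2=1$. Nonnegativity of relative entropy gives $E\log f(X)\le-H(X)/2$, and likewise for $g$. Hence

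$$\begin{aligned}\log G(a)&=H(X,Z)+E\log f(X)+E\log g(Z)+n\bar u\log a\\&\le\tfrac12\big[H(X|Z)+H(Z|X)\big]+n\bar u\log a.\end{aligned}$$

If $\bar u(a)<u_{\rho'}(a)$, then $\bar u(a)=u_{\rho''}(a)$ for some $0<\rho''<\rho'$, and Lemma 2 gives $\log G(a)\le n\Psi_{\rho'}(a)$. This implication extends to $f,g\ge0$ by continuity.

Put $y(a)=\log G(a)-n\Psi_\rho(a)$. Taking $\rho'$ slightly below $\rho$ shows that $\bar u(a)<u_\rho(a)$ forces $y(a)<0$. The derivative of $y$ with respect to $\log a$ is $n(\bar u-u_\rho)$, so it is nonnegative wherever $y\ge0$. If $y(a_0)>0$, then $y$ stays positive and both claims follow. If $y(a_0)=0$, apply this to smaller radii and let them tend to $\rho$. ∎

*Interpretation:* A ball of radius $\rho n$ has $G(a)=2^{n\Psi_\rho(a)+O(\log n)}$, by (9) below, so the theorem is sharp in exponent for every $\rho$, $a_0$ and $a$. A location that responds to the wanted word as strongly as a ball does must admit at least as much interference from more distant words.

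## THE KANERVA PREPROCESSOR

We restate the parameters of [1] in this notation. For $0<\rho<1/2$, let $\gamma<1/2$ solve $\rho(1-\rho)=3\gamma/4-\gamma^2/2$, and put $a_1=\sqrt{\gamma/(1-\gamma)}$. By (3), $\gamma=u_\rho(a_1)$. It follows that $s_\rho'(\gamma)=h'(\gamma)/2$, and by convexity

$$\kappa_0(\rho):=1-h(\gamma)+2s_\rho(\gamma)=\min_u\,[\,1-h(u)+2s_\rho(u)\,].\tag{7}$$

This decreases strictly from 1 to 0 as $\rho$ increases. Let $\kappa^*(\delta)$ be its value at the radius for which $\gamma=\delta$.

For the rest of the paper, fix $0<\delta<1/2$ and $0<\kappa\le\kappa^*(\delta)$. Let $\rho$ solve $\kappa_0(\rho)=\kappa$, so that $\gamma\ge\delta$, and define

$$C=C(\kappa,\delta)=\kappa-2s_\rho(\delta),\qquad \sigma=2^{-ns_\rho(\delta)}.\tag{8}$$

The number $C$ is Chou's exponent $C_{\rho,\kappa}(\delta)$. It is strictly increasing in $\kappa$, and (7) gives $1-h(\gamma)\le C\le1-h(\delta)$. It reaches the sphere packing bound at $\kappa=\kappa^*(\delta)$, which is why larger $\kappa$ are not considered. By *the Kanerva memory* we mean the one with $k=\lfloor2^{n\kappa}\rfloor$ balls of radius $r=\lfloor\rho n\rfloor$ and independent uniform centers. The sign $\lesssim$ hides a factor polynomial in $n$.

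Let $p_j$ be the probability that one ball contains two given points at distance $j$. Its center can disagree with them in at most $r-j/2$ of their $n-j$ common coordinates. Hence $p_j=0$ for $j>2r$, and otherwise

$$p_j\le2^{-n(1-h(\rho)+s_\rho(j/n))}.\tag{9}$$

For $j\le2\rho(1-\rho)n$ this is tight up to a polynomial factor, since $2^np_j\ge\binom j{\lfloor j/2\rfloor}\binom{n-j}{r-\lceil j/2\rceil}$.

At distance $j$, the entry $K(x,z)$ is binomial with mean $\lambda_j=kp_j$. Put $\lambda=k\sigma2^{-n(1-h(\rho))}$ and $P_j=\binom nj2^{-n}$. From (7)–(9),

$$\lambda_j\gtrsim\lambda\quad(j\le d),\qquad E\|K\|^2\le kp_0^2+\sum_jP_j\lambda_j^2\lesssim\lambda^22^{-nC}.\tag{10}$$

Moreover $\lambda$ is exponentially large. Its exponent is at least $h(\rho)-h(\gamma)+s_\rho(\gamma)$, the mutual information of the bits (2) at $u=\gamma$, and these bits are dependent because $a_1<1$.

## THE CAPACITY OF NONNEGATIVE HEBBIAN MEMORIES

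Fix a sufficiently small $\epsilon>0$. Define $\beta<1/2$ by $1-h(\beta)=C+\epsilon$, and let $J=\{j:\beta n\le j\le(1-\beta)n\}$. For one location $(f,g)$, let $q_j$ be the average of $f(x)g(z)$ over pairs at distance $j$.

*Lemma 3:* Uniformly over all $f,g\ge0$,

$$q_d\lesssim2^{nC/2}\sum_{j\in J}\sqrt{P_j}\,q_j+\sigma\|f\|\|g\|.\tag{11}$$

If $f$ and $g$ take only the values 0 and 1, then also

$$\|f\|\|g\|\lesssim\Big(2^{\epsilon n}\sum_{j\in J}P_jq_j\Big)^{1/2}+\sigma2^{-n(C+\epsilon)}.\tag{12}$$

*Proof:* We may assume $\nu=\|f\|\|g\|>0$. Then $\nu G(a)=\sum_j\binom nja^jq_j$. We claim that for fixed $a<1$ and $\rho'$ with $u_{\rho'}(a)>\beta$,

$$G(a)\ge2^{n\Psi_{\rho'}(a)}\quad\text{implies}\quad \nu G(a)\lesssim\sum_{j\in J}\binom nja^j(q_j+q_{n-j}).\tag{13}$$

Replacing $g(z)$ by $g(-z)$ exchanges $q_j$ and $q_{n-j}$, so we may use whichever version has the larger $G(a)$. The terms with $j>(1-\beta)n$ then make up at most a fraction $a^{(1-2\beta)n}$ of $G(a)$. By Theorem 1, $\bar u(a)\ge u_{\rho'}(a)$, so the terms with $j\ge\beta n$ make up at least a fraction $u_{\rho'}(a)-\beta$. This proves (13).

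Choose $a_0\le a_1$ with $u_\rho(a_0)=\delta$. The term $j=d$ alone shows, for a constant $c$, that

$$G(a_0)2^{-n\Psi_\rho(a_0)}\ge n^{-c}q_d/(\sigma\nu).$$

If the right side is below 1, then (11) holds. Otherwise Theorem 1 gives the same inequality at $a_1$, and (13) applies there because $\gamma>\beta$. Now $\log(1+a_1^2)=h(\gamma)+2\gamma\log a_1$, so

$$\binom nja_1^j\le\sqrt{P_j}\,\big(2(1+a_1^2)\big)^{n/2}=\sqrt{P_j}\;2^{n(\Psi_\rho(a_1)+\kappa/2)}.$$

Since $\sigma2^{n\kappa/2}=2^{nC/2}$, we obtain (11).

For (12), define $\beta_0\in[\delta,\gamma]$ by $1-h(\beta_0)=C$, and $\rho'<\rho$ by $2\rho'(1-\rho')=\beta_0$. The bits (2) with parameters $\rho',\beta_0$ are independent. Thus, for small $\epsilon$,

$$1-h(\rho')=C+s_{\rho'}(\beta_0)\ge C+s_\rho(\delta)+2\epsilon.$$

Choose $a\in[2^{-\epsilon},1)$ with $u_{\rho'}(a)>\beta$. For indicators, $G(a)\ge(2a)^n\nu$. If $(2a)^n\nu\ge2^{nh(\rho')}$, then (13) gives $\nu^2\lesssim2^{\epsilon n}\sum_JP_jq_j$. Otherwise $\nu\le\sigma2^{-n(C+\epsilon)}$. ∎

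In the next three theorems, every memory has $k\le2^{n\kappa}$ locations, so that $k\sigma^2\le2^{nC}$. The number of words is $M=\lfloor2^{nR}\rfloor$, with $R>0$ fixed.

*Theorem 2 (signal-to-noise ratio):* Every nonnegative Hebbian memory satisfies

$$\bar K_d^2\le2^{nC+O(\log n)}\,\|K\|^2.$$

The Kanerva memory attains this exponent.

*Proof:* Sum (11) over the locations. Jensen's inequality gives $\sqrt{P_j}\,\bar K_j\le\|K\|$. The cross terms in $K^2$ are nonnegative, so

$$\sum_i\|f_i\|\|g_i\|\le\Big(k\sum_i\|f_i\|^2\|g_i\|^2\Big)^{1/2}\le\sqrt k\,\|K\|.\tag{14}$$

Hence $\bar K_d\lesssim2^{nC/2}\|K\|$. Attainment follows from (10). ∎

*Theorem 3 (one read):* Let $x$ be obtained from $X^{(1)}$ by flipping $d$ random coordinates. If $R<C$, the Kanerva memory returns $Y^{(1)}$ at $x$ with probability tending to 1. If $R>C$, then in every isotropic nonnegative Hebbian memory of polynomial precision, each output bit is wrong with probability tending to 1/2.

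*Proof:* The first statement is Chou's, and follows from (10) and Chebyshev's inequality.

For the second, take $3\epsilon<R-C$ and let $\omega=K(x,X^{(1)})$ be the signal. We show that, except with exponentially small probability, either $\omega=0$ or there are $t>0$ and $N$ other words such that

$$K(x,X^{(l)})\ge t\ \text{ for each of them},\qquad (1+\omega/t)^2/N\le2^{-\Omega(n)}.\tag{15}$$

This suffices. By Erdős's Littlewood–Offord lemma [4], a randomly signed sum with $N$ coefficients of size at least $t$ falls in a given interval of length $t$ with probability $O(N^{-1/2})$. So under (15) the interference exceeds $\omega$ in magnitude with probability $1-o(1)$. Then, as also when $\omega=0$, the output is the sign of the interference, which is independent of $Y^{(1)}$.

Expanding the activations in binary writes $K$ as a positive combination of polynomially many isotropic kernels with activations in $\{0,1\}$. If the alternative holds for all of them, then the one contributing most to $\omega$ establishes it for $K$. We may therefore assume that all activations are 0 or 1.

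Let $g_{ij}(x)$ be the average of $g_i$ over the points at distance $j$ from $x$. Put $\Lambda_j=\sum_if_i(x)g_{ij}(x)$, which is the average of $K(x,\cdot)$ over those points. By Lemma 3 and the arithmetic-geometric mean inequality, for every $\alpha>0$ each pair of indicators satisfies $q_d\le\sum_Jc_jq_j+b/k$, where

$$c_j=n^{c}\big(2^{nC/2}\sqrt{P_j}+\alpha P_j\big),\qquad b=n^{c}\big(2^{n(C+\epsilon)}/\alpha+2^{-\epsilon n}\big)$$

and $c$ is a constant. Apply this to $g_i$ and the indicator of the set where $f_i=1$ and $g_{id}>\sum_Jc_jg_{ij}$. Summing over $i$ gives

$$E_x\Big(\Lambda_d-\sum_{j\in J}c_j\Lambda_j\Big)_+\le b.$$

Use Markov's inequality with the factor $2^{\epsilon n/4}$ for each power of two $\alpha\in[2^{-n},2^{2n}]$. Use it once more for $\omega$, whose mean given $x$ and the preprocessor is $\Lambda_d$. Then choose the $\alpha$ in this range nearest to $(2^{n(C+\epsilon)}/\sum_JP_j\Lambda_j)^{1/2}$. Except with exponentially small probability,

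$$\omega\lesssim2^{n(C/2+\epsilon)}\max_{j\in J}\sqrt{P_j(\Lambda_j^2+\Lambda_j)}+2^{-\epsilon n/2}.$$

Suppose $\omega\ne0$. Then $\omega\ge1$, and the last term can be dropped. For the maximizing $j$, put $t=\max\{1,\Lambda_j/2\}$ and $\pi=P_j\min\{1,\Lambda_j\}$. Since $P_j(\Lambda_j^2+\Lambda_j)\le6t^2\pi$, we get

$$(1+\omega/t)^2\lesssim2^{n(C+2\epsilon)}\pi.\tag{16}$$

Here the summand 1 is covered because $\omega/t\ge1$ when $\Lambda_j\le1$, while $\pi=P_j\gtrsim2^{-n(C+\epsilon)}$ otherwise.

Only now is isotropy used. The symmetries fixing $x$ preserve the numbers $f_i(x),g_{ij}(x)$ and act transitively on the points at each distance from $x$. Conditional on $x$ and these numbers, $K(x,z)$ at distance $j$ is therefore a sum of independent Bernoulli variables with total mean $\Lambda_j$. By Markov's inequality, except with exponentially small probability, the average of $K(x,\cdot)^2$ at every distance $j$ is at most $2^{\epsilon n}(\Lambda_j^2+\Lambda_j)$.

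Since $K$ is an integer, the Paley–Zygmund inequality then shows that $K(x,z)\ge t$ for at least a fraction $2^{-\epsilon n}\pi/8$ of all $z$. The number $N$ of other stored addresses in this set is binomial with mean $\gtrsim2^{n(R-\epsilon)}\pi$. By (16) this mean exceeds $(1+\omega/t)^2$ by an exponential factor, and (15) follows from Chebyshev's inequality. ∎

*Theorem 4 (all reads):* Let $\delta<1/4$ and

$$C_{\rm all}=\min\{C,\ \tfrac12(1-h(2\delta))\}.$$

If $R<C_{\rm all}$, then with probability tending to 1 the Kanerva memory is correct at every address within distance $d$ of every stored address. If $R>C_{\rm all}$, then every nonnegative Hebbian memory of polynomial precision, isotropic or not, fails this requirement with probability at least 1/8 for large $n$.

*Proof:* Let $R<C_{\rm all}$. For some $\epsilon'>0$, with high probability all stored addresses are more than $(2\delta+\epsilon')n$ apart. By Chernoff's bound, with high probability all pairs $x,z$ satisfy

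$$\lambda_j/2-O(n)\le K(x,z)\le2\lambda_j+O(n),\qquad j=\Delta(x,z).$$

Thus $K\gtrsim\lambda$ at distances up to $d$, and $K\le2^{-\Omega(n)}\lambda$ at distances beyond $(\delta+\epsilon')n$. Also $K^2\le16\lambda_j^2+O(n)K$, and the average of $K(x,\cdot)$ is $p_0K(x,x)\lesssim kp_0^2$. By (10), every row of $K$ has mean square $\lesssim\lambda^22^{-nC}$.

For fixed $x$, sum $K(x,X^{(l)})^2$ over the words farther than $(\delta+\epsilon')n$ from $x$. Given the preprocessor, the terms are independent, and each term and the mean of the sum are at most $2^{-\Omega(n)}\lambda^2$. By Chernoff's bound, with high probability the sum is at most $2^{-\Omega(n)}\lambda^2$ for all $x$. Hoeffding's inequality now bounds each required bit's error probability by $\exp(-2^{\Omega(n)})$. A union bound proves the first statement.

Let $R>C_{\rm all}$, and put $\kappa'=1-h(2\delta)$. The events $\Delta(X^{(l)},X^{(l')})\le2d$ are pairwise independent. If $R>\kappa'/2$, one of them occurs with probability tending to 1. The two spheres then meet, and their data differ with probability at least 1/2.

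There remains the case $C<R\le\kappa'/2$. Whenever $\kappa\le\kappa'$, equation (7) gives $\gamma\ge2\delta$, hence $s_\rho(\delta)\le s_\rho(\gamma)/2\le\kappa/4$ and $C\ge\kappa/2$. If $\kappa>\kappa'$, monotonicity would give $C\ge C(\kappa',\delta)\ge\kappa'/2$, which is excluded. Therefore $\kappa<2R$.

Fix the preprocessor, and let $t(x)$ be an integer median of $K(x,\cdot)$ at distance $d$. If $t(x)=0$ for at least half of all $x$, then a random read at distance $d$ has zero signal with probability at least 1/4, and errs with probability at least 1/8. Otherwise divide every $f_i(x)$ by $t(x)$ wherever $t(x)>0$. This changes no output. Call the rescaled kernel $K$, and let $K'$ be $K$ with the rows having $t(x)=0$ set to zero. Then $K'\ge1$ on at least a quarter of the pairs at distance $d$.

We next remove the heavy rows and columns of $K'$. Write $K'=\sum_if_i(x)g_i(z)$, with zero terms dropped and each term scaled so that $\|f_i\|=\|g_i\|$. Let $v=\|K'\|^2$. Set to zero each row with $\sum_if_i(x)^2>L\sqrt{kv}$ or with mean square above $Lv$, and do the same for columns. By (14), this removes at most a fraction $2/L$ of each. By the Cauchy–Schwarz inequality, surviving entries have square at most $L^2kv$. Repeat until a step reduces $v$ by less than half.

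During the first $L/32$ steps we have $\bar K'_d\ge1/8$, so Theorem 2 gives $v\gtrsim2^{-nC}$. Initially $\log v\le n^{O(1)}$, by polynomial precision. For a large enough polynomial $L$, the process therefore stops within these steps. It leaves $K'\le K$ with $v\gtrsim2^{-nC}$, with all squared entries $\lesssim kv$, and with all row and column mean squares $\lesssim v$.

Divide the words into two halves. For $l$ in the first half, choose $x_l$ at random at distance $d$ from $X^{(l)}$, and let $\xi_l$ indicate that $K(x_l,X^{(l)})\le1$. Given $x_l$, this has probability at least 1/2. With $l'$ ranging over the second half, put

$$U=\sum_{l,l'}\xi_l\,K'(x_l,X^{(l')})^2.$$

Then $EU\gtrsim M^2v$. Terms sharing no index are independent, so $\operatorname{Var}U\lesssim M^2kv^2+M^3v^2$. As $\kappa<2R$, we have $U\ge EU/2$ with probability tending to 1.

Hence some read $x_l$ has signal at most 1 and interference of variance $\gtrsim Mv$, which is exponentially large. The fourth moment of a randomly signed sum is at most three times its squared variance. By the Paley–Zygmund inequality, the interference exceeds 1 in magnitude with probability at least $1/3-o(1)$. Half of the time its sign is wrong. ∎

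*Interpretation:* In the senses of Theorems 2 and 3, $\kappa^*(\delta)$ is exactly the exponent of the number of locations needed to reach the sphere packing bound. For example, at $\delta=0.1$ about $2^{0.531n}$ words require about $2^{0.768n}$ locations. Other shapes, mixtures of radii, graded activations, and different regions for reading and writing cannot lower this exponent. Theorem 4 shows that balls are also best under the stricter definition of capacity, where overlapping spheres put $1-h(\delta)$ out of reach.

The exponent $C$ and its attainment for one read are due to Chou [1]. Jaeckel [3] and Kanerva [5] compare particular designs by signal-to-noise ratio; Theorem 2 bounds the exponent of all nonnegative designs at once. Inequality (14) is a crosstalk bound of Welch type, like the one used for Hebbian kernels by Garcia et al. [6]. By itself it gives only the exponent $\kappa$.

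The closest predecessor of Theorem 1 is the theorem of Kirshner and Samorodnitsky [7] that Hamming balls are nearly the most noise stable sets of a given size. That statement is the endpoint $a=1$ of Theorem 1, since $G(1)$ is the size of the set when $f=g$ is an indicator. It does not suffice here, because the interference that determines $C$ comes from the intermediate distance $\gamma n$. O'Donnell, Wu and Zhou [8] compare two noise levels by log-convexity, which does not use nonnegativity and is not sharp for balls of linear radius. The idea of differentiating entropy along a Schrödinger bridge, and the conserved quantity $\bar\eta$, come from the work of Léonard [9] and Conforti [10]. The sharp bound on the cube results from following $\bar\theta$ and from Lemma 1.

## CONCLUSION

Hamming balls have, in exponent, the most rapidly decaying overlap of all nonnegative activation functions. As a result, no nonnegative Hebbian memory has a better signal-to-noise exponent than Kanerva's with the same number of locations. The same is true of the capacity for all reads, given polynomial precision, and of the capacity for one read, given also isotropy. We do not know whether isotropy can be removed from the last statement. Nothing is claimed for other writing rules or for signed activations. Indeed, Theorem 1 fails for the signed functions $f(x)=g(x)=x_1$, for which $G(a)=(1+a)^{n-1}(1-a)$.
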